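# The Price of a Fish: Order-Optimal Estimation of Poisson Flow Rates with a Small, Reprogrammable Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A router carries $N$ Poisson flows with a total rate of at most $L$ packets per polling interval. It has $S$ bits of working memory, which a collector reads $n\ge3$ times. We study the best $\ell_1$ accuracy for the rate vector over all rules for updating this memory. A rule may depend on earlier readings, and its description is not charged to $S$. When $2\le L\le N$, $N\ge(6nS)^2$ and $S\ge C\ln N$, we determine the optimal risk for every rate profile, up to constant factors in the risk and in the index of a tail term. One monitor attains it without knowing the profile. For power-law traffic, this gives the minimax risk up to constants, with a transition at tail exponent $2$. The lower bound rests on a streaming inequality valid at all intensities: Fisher information about a flow must be paid for in proportion to the entropy of its packet count. A second monitor, with no feedback and no stored list outside its $S$ bits, is within a factor $O(\sqrt{\ln N})$ of minimax for tail exponents above $1$ and sufficiently many readings.

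## I. Introduction

A router sees far more flows than its fast memory can count. A measurement architecture must therefore decide, packet by packet, what to remember until the memory is next read. Estan and Varghese [1] spend the memory on the largest flows, while Lu et al. [2] let all flows share counters through a sparse graph.

Raginsky, Jafarpour, Willett and Calderbank [3] (see also [4]) cast this as a statistical problem. Flows are Poisson processes with heavy-tailed rates, so there are a few whales and many minnows, and the rate vector $\lambda$ is to be estimated in $\ell_1$ from $n$ periodic readings. With $O(k\log(N/k))$ counters wired along an expander, and the polling interval as the unit of time, they obtain the risk bound $4\sigma_k(\lambda)+\sum_i\sqrt{\lambda_i/n}$. Here $\sigma_k(\lambda)$ is the total rate outside the $k$ largest flows, and it does not decrease with $n$. Their result concerns one architecture. It leaves open what accuracy a given amount of memory can buy.

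Two later lines of work bear on this question. In distributed estimation, the length of each message is limited but the working memory is not [5]. Acharya et al. [6] and Yuan et al. [7] study worst-case rates over all distributions when each message summarizes many samples. Chen et al. [8] give distribution-dependent bounds, including a cube-root law for $\ell_1$ loss, for one sample per message and a sample size polynomial in the alphabet size.

In streaming, Braverman et al. [9] showed that predicting the sum of $J$ coin flips requires $\Omega(\log J)$ bits. Wu et al. [10, Lemma B.3] showed that an $S$-bit state retains $O((S+N)/\log J)$ coordinates' worth of Fisher information from $J$ Gaussian samples in $\mathbb R^N$. That bound stops improving once $S<N$, which is the regime of traffic measurement. It also has no counterpart for flows that are silent in most intervals.

### A. Our contribution

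We allow any streaming update rule on $S$ bits. Define
$$h(x)=\ln(1+x)+x\ln(1+1/x),\qquad g(x)=\big(x\,h(x)\big)^{1/3},$$
with $h(0)=0$. The function $h$ is the entropy of a geometric variable of mean $x$, and has the same order as the Poisson entropy. Let
$$\Psi(\lambda)=\min_{K\subseteq\{1,\dots,N\}}\left[\sum_{i\notin K}\lambda_i+\sum_{i\in K}\sqrt{\frac{\lambda_i}{n}}+\frac{\big(\sum_{i\in K}g(\lambda_i)\big)^{3/2}}{\sqrt{nS}}\right].\tag{1}$$
The three terms account for ignored flows, Poisson noise, and the sharing of memory.

Let $\Lambda(\lambda)$ be the set of rate vectors dominated coordinatewise by some permutation of $\lambda$, and let $R^*$ denote minimax risk. Suppose that
$$n\ge3,\qquad 2\le L\le N,\qquad N\ge(6nS)^2,\qquad S\ge C_1\ln N,\tag{2}$$
where $C_1$ is a large absolute constant, and put $m=nS/\ln N$. Theorems 3 and 4 show that, for every $\lambda$ with $\|\lambda\|_1\le L$,
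$$\Psi(\lambda)+\sigma_{4m}(\lambda)\ \lesssim\ R^*(\Lambda(\lambda))\ \lesssim\ \Psi(\lambda)+\sigma_{cm}(\lambda).\tag{3}$$
The lower bound holds even for monitors designed for the profile $\lambda$. The upper bound is attained by one monitor that knows only $N,L,n,S$. Theorem 6 evaluates (3) on the heavy-tail class of [3].

The main tool is Theorem 2. If a monitor retains a fraction $e_i$ of the Fisher information about flow $i$, then $\sum_i e_ih(\lambda_i)\lesssim S$. There is no additive term in $N$ and no condition on the rates. Thus whales are expensive to watch but contribute large errors, while minnows contribute small errors but are cheap. Our monitor gives a flow of estimated rate $x$ the weight $g(x)/h(x)$, which grows both as $x\to\infty$ and as $x\to0$. It pays least attention to flows that send on the order of one packet per interval.

Our model charges for the state of the memory and not for its wiring, just as [3] does not charge for its matrix. Unlike [3], it lets the wiring change between readings. This strengthens the lower bound, but the monitor attaining (3) uses a read-only list that can exceed $S$ bits. Theorem 5 gives a monitor with no such list and no feedback. Under (2), it loses at most a factor $O(\sqrt{\ln N})$ on the heavy-tail class with exponent $\alpha>1$, provided $n\ge C_\alpha L\ln N$.

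### B. Notation

Entropies and mutual informations are in nats. The letters $c,C$ denote positive absolute constants. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when also $b\lesssim a$. In statements about the heavy-tail class, constants may depend on $\alpha$. If $\lambda_{(1)}\ge\lambda_{(2)}\ge\cdots$ are the sorted coordinates of $\lambda$, then $\sigma_k(\lambda)=\sum_{i>k}\lambda_{(i)}$ for real $k\ge0$.

## II. Problem formulation

The flows are independent homogeneous Poisson processes with rates $\lambda\in\mathbb R_+^N$. The polling interval is the unit of time. For an interval of length $\tau$, replace $\lambda$ by $\tau\lambda$ and divide the risk by $\tau$. All randomness used by the monitor and the collector is collected in a variable $\omega$, which is independent of the traffic and known to both.

**Definition 1.** An *$S$-bit monitor* produces readings $Y_1,\dots,Y_n$ as follows. Given $\omega$ and $Y_1,\dots,Y_{r-1}$, it runs a state process $(M_t)_{0\le t\le1}$ during interval $r$, such that:

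1. $M_0$ is fixed, and each $M_t$ takes at most $2^S$ values;
2. for $s<t$, the state $M_t$ is a measurable function of $M_s$ and the arrivals in $(s,t]$.

The reading is $Y_r=M_1$. The functions in 2) may depend on $s$, $t$, $\omega$ and the earlier readings.

This covers shared counters of finite width, approximate counters, and packet or flow sampling. An estimator $\hat\lambda$ is a function of $(\omega,Y_1,\dots,Y_n)$. Its risk, and the minimax risk of a class $\Lambda$, are
$$R(\hat\lambda,\lambda)=\mathbb E_\lambda\|\hat\lambda-\lambda\|_1,\qquad R^*(\Lambda)=\inf\ \sup_{\lambda\in\Lambda}R(\hat\lambda,\lambda),$$
where the infimum is over all $S$-bit monitors and estimators. Besides $\Lambda(\lambda)$, we consider the heavy-tail class of [3]:
$$\Sigma_{\alpha,L}=\{\lambda\in\mathbb R_+^N:\ \|\lambda\|_1\le L,\ \ \sigma_k(\lambda)\le Lk^{-\alpha}\text{ for }k=1,2,\dots\},\qquad\alpha\ge1.$$

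## III. Preliminaries

### A. Elementary facts

The function $h$ is increasing and concave with $h(0)=0$. Hence, for $a\ge1$,
$$h(x)\le h(ax)\le ah(x),\qquad a^{1/3}g(x)\le g(ax)\le a^{2/3}g(x).\tag{4}$$
Also
$$\ln(1+x)\le h(x)\le\min\{\ln(e+ex),\ x\ln(e+e/x)\}.\tag{5}$$
It follows that $\Psi$ is symmetric and nondecreasing in each coordinate, and that $\Psi(a\lambda)\le a\Psi(\lambda)$ for $a\ge1$.

We use three standard facts.

**(F1)** (Donsker–Varadhan.) If $Z$ and $\xi$ take finitely many values and $\psi(z)=\ln\mathbb E e^{\varphi(z,\xi)}$, then $\mathbb E\varphi(Z,\xi)\le I(\xi;Z)+\mathbb E\psi(Z)$.

**(F2)** Let $p$ be a smooth density on an interval, vanishing at the endpoints, and let $\mathcal J(p)=\int (p')^2/p$. Then $\sup p\le\frac12\int|p'|\le\frac12\sqrt{\mathcal J(p)}$. Consequently, for every $a$,
$$\int|x-a|\,p(x)\,dx\ge\frac1{4\sup p}\ge\frac1{2\sqrt{\mathcal J(p)}}.$$

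**(F3)** If $V\sim\mathrm{Binomial}(r,p)$, then $\mathbb E[1/(1+V)]\le1/(rp)$.

### B. The Huber loss

Fix $\beta\ge1$. For $u>0$, let
$$d_u(z)=\max_{|\theta|\le\beta}\left(\theta z-\frac{u\theta^2}{2}\right),\qquad\varphi_u(z,\xi)=d_u(z)-d_u(z-\xi)+\frac{\xi^2}{2u}.$$
The maximizer is $d_u'(z)$, which is $z/u$ clipped to $[-\beta,\beta]$. So $d_u$ is nonnegative and convex, its derivative is $(1/u)$-Lipschitz, and $d_u(z)=z^2/(2u)$ for $|z|\le\beta u$.

**Proposition 1.** *Let $\kappa=8e^{2\beta}$. Let $\xi$ have mean zero and variance $v$, with $|\xi|\le1$. If $\kappa v\le2/\beta\le u$, then for every $z$,*
$$\ln\mathbb E e^{\varphi_u(z,\xi)}\le d_u(z)-d_{u+\kappa v}(z).$$

*Proof.* Put $\theta=d_u'(z)$. We first show that the left side is at most $e^{2\beta}v\theta^2$, using $e^y\le1+y+\frac12y^2e^{|y|}$.

If $|z|\le\beta u-1$, then $\varphi_u(z,\xi)=\theta\xi$, and the bound follows at once.

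Otherwise $|z|\ge\beta u/2$, so $|\theta|\ge\beta/2$ and $1/(2u)\le\beta/4\le|\theta|/2\le\theta^2$. By convexity, $\varphi_u(z,\xi)\le y$, where $y=\theta\xi+\xi^2/(2u)$. We have $\mathbb Ey\le v\theta^2$ and $|y|\le\frac32|\theta\xi|$. Therefore
$$\mathbb Ee^y\le1+v\theta^2\left(1+\tfrac98e^{3\beta/2}\right)\le1+e^{2\beta}v\theta^2.$$

Now let $\theta'=d'_{u+\kappa v}(z)$. Since $u+\kappa v\le2u$, we have $|\theta'|\ge|\theta|/2$. Substituting $\theta'$ in the maximum that defines $d_u$ gives
$$d_u(z)-d_{u+\kappa v}(z)\ge\kappa v\theta'^2/2\ge e^{2\beta}v\theta^2.\qquad\blacksquare$$

## IV. Lower bounds

### A. The price of a flow

Consider one interval, conditionally on $\omega$ and the earlier readings. Let $X_i$ be the number of packets of flow $i$, and let $Y$ be the reading. Define
$$e_i=\frac{\operatorname{Var}(\mathbb E[X_i\mid Y])}{\lambda_i}\in[0,1],$$
with $e_i=0$ if $\lambda_i=0$. The score of the full traffic for $\lambda_i$ is $X_i/\lambda_i-1$, so the Fisher information in $Y$ is $e_i/\lambda_i$. The same number describes the recovery of counts: the best estimate of $X_i$ from $Y$ has mean squared error $(1-e_i)\lambda_i$.

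**Theorem 2.** *For every $N$, every $\lambda\in\mathbb R_+^N$ and every $S$-bit monitor,*
$$\sum_{i=1}^Ne_i\,h(\lambda_i)\le CS.$$

The streaming condition is essential. The single bit $1_{\{X_1>\lambda_1\}}$ has $e_1\to2/\pi$ as $\lambda_1\to\infty$, whereas $h(\lambda_1)\to\infty$.

Charging information at every intermediate state is an idea of [9]. A weighted telescoping inequality of the shape (7) below, summed over prefixes, appears for Gaussian samples in [10], with an additive dimension term. Proposition 1 lets us avoid that term, and the freedom to choose $\beta$ lets us treat rare flows.

*Proof.* Discard flows of rate zero. Divide the interval into $J$ equal slots. In this proof, $M_j$ denotes the state after slot $j$. Let $W_{ij}$ be the arrivals of flow $i$ in slot $j$, and let $W_j=(W_{ij})_i$. For $1\le t\le J$, put
$$H_{i,t}=\sum_{j=1}^tI(W_{ij};M_{j-1},M_t).$$
The $W_{ij}$ are independent, and $M_{j-1}$ is a function of $W_{<j}$. Hence
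$$\sum_iH_{i,t}\le\sum_{j\le t}I(W_j;W_{<j},M_t)=\sum_{j\le t}I(W_j;M_t\mid W_{<j})\le S\ln2.\tag{6}$$

Now fix one flow and drop its index. Let $\xi_j$ be the indicator that slot $j$ contains a packet of this flow, minus its mean. Its variance $v$ is at most $\lambda/J$. Define
$$A_j=\mathbb E[\xi_1+\dots+\xi_j\mid M_j],\qquad F_j=\mathbb EA_j^2,\qquad F_0=0.$$
We will choose $\beta\ge1$ depending only on $\lambda$. Put $x_0=2/\beta$ and $a=\kappa v$. Take $J$ so large that $a\le x_0$ for every flow.

*Step 1.* We claim that for all $t\le J$ and $x\ge x_0$,
$$\sum_{j=1}^t\frac{F_j-F_{j-1}}{x+a(t-j)}\le2H_t.\tag{7}$$
Set $u_j=x+a(t-j)$, $Z_j=A_t-A_j$ and $\eta_j=A_{j-1}+\xi_j-A_j$.

Since $M_j$ is a function of $(M_{j-1},W_j)$, we have $A_j=\mathbb E[A_{j-1}+\xi_j\mid M_j]$. Therefore
$$\mathbb E\eta_j^2=v-(F_j-F_{j-1}),\qquad\mathbb E[\eta_j\mid M_j,W_{>j}]=0.$$
The variable $Z_j$ is a function of $(M_j,W_{>j})$, and $Z_{j-1}-\xi_j=Z_j-\eta_j$. Expanding $d_{u_j}$ around $Z_j$, the linear term has mean zero, so
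$$\mathbb Ed_{u_j}(Z_{j-1}-\xi_j)\le\mathbb Ed_{u_j}(Z_j)+\frac{v-(F_j-F_{j-1})}{2u_j}.$$
Rearranging, and then applying (F1) and Proposition 1,
$$\begin{aligned}\frac{F_j-F_{j-1}}{2u_j}&\le\mathbb Ed_{u_j}(Z_j)-\mathbb Ed_{u_j}(Z_{j-1})+\mathbb E\varphi_{u_j}(Z_{j-1},\xi_j)\\&\le\mathbb Ed_{u_j}(Z_j)-\mathbb Ed_{u_{j-1}}(Z_{j-1})+I(\xi_j;Z_{j-1}).\end{aligned}$$
Sum over $j$. The first two terms telescope to a nonpositive number, because $Z_t=0$. The information terms sum to at most $H_t$, because $Z_{j-1}$ is a function of $(M_{j-1},M_t)$. This proves (7).

*Step 2.* We extract a bound on $F_J$ alone. Let $\bar H=J^{-1}\sum_tH_t$. Summing (7) over $t$ with $x=x_0$ gives
$$\sum_{r=0}^{J-1}\frac{F_{J-r}}{x_0+ar}\le2J\bar H.\tag{8}$$
Summation by parts in (7) with $t=J$ gives
$$\frac{F_J}{x}\le2H_J+\sum_{r=1}^{J-1}F_{J-r}\left[\frac1{x+a(r-1)}-\frac1{x+ar}\right].$$
Integrate over $x\in[x_0,x_1]$. Since $a\le x_0$, the integral of the bracket is at most
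$$\ln\frac{x_0+ar}{x_0+a(r-1)}\le\frac{2a}{x_0+ar}.$$
Using (8) and $aJ\le\kappa\lambda$, we obtain
$$F_J\ln(x_1/x_0)\le2x_1H_J+4\kappa\lambda\bar H.\tag{9}$$

*Step 3.* If $\lambda\ge1$, take $\beta=1$ and $x_1=2e\lambda$. Then (9) gives $F_J\ln(e\lambda)\lesssim\lambda(H_J+\bar H)$, while $h(\lambda)\le2\ln(e\lambda)$.

If $\lambda<1$, take $\beta=1+\frac14\ln(1/\lambda)$ and $x_1=ex_0$. Then $\kappa\lambda=8e^2\sqrt\lambda\lesssim1/\beta$. So (9) gives $\beta F_J\lesssim H_J+\bar H$, while $h(\lambda)\le4\beta\lambda$.

In both cases $F_Jh(\lambda)/\lambda\lesssim H_J+\bar H$. By (6), the sum of the right sides over all flows is at most $2S$. Finally, let $J\to\infty$. For each flow, $\sum_j\xi_j\to X-\lambda$ in $L^2$, and the final state is $Y$ for every $J$. Hence $F_J\to\operatorname{Var}(\mathbb E[X\mid Y])$, which proves the theorem. $\blacksquare$

### B. The risk of an arbitrary monitor

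**Theorem 3.** *For all positive integers $N,n,S$ and all $\lambda\in\mathbb R_+^N$,*
$$R^*(\Lambda(\lambda))\gtrsim\Psi(\lambda).$$
*If $N\ge(6nS)^2$, then also $R^*(\Lambda(\lambda))\gtrsim\sigma_{4nS/\ln N}(\lambda)$.*

*Proof.* We bound Bayes risks, so we may fix $\omega$.

(1) We use an $\ell_1$ version of the van Trees argument of [5]. For each $i$ with $\lambda_i>0$, draw the true rate $\nu_i$ independently, with density proportional to $\sin^2(2\pi\nu_i/\lambda_i)$ on $[\lambda_i/2,\lambda_i]$. This density has Fisher information $16\pi^2/\lambda_i^2$.

Let $f_i\in[0,1]$ be the average of $e_i$ over the $n$ intervals, the earlier readings and the prior. By Theorem 2 and (4),
$$\sum_if_ih(\lambda_i)\lesssim S.\tag{10}$$

The conditional scores of successive readings are martingale differences. So the Fisher information of $(Y_1,\dots,Y_n)$ about $\nu_i$, averaged over the prior, is at most $2nf_i/\lambda_i$. Let $p$ be the posterior density of $\nu_i$ given the readings and all the other rates. Its score is the prior score plus the likelihood score, and these are uncorrelated. Thus
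$$\mathbb E\mathcal J(p)\le\frac{16\pi^2}{\lambda_i^2}+\frac{2nf_i}{\lambda_i}.$$
By (F2) and Jensen's inequality,
$$\mathbb E|\hat\lambda_i-\nu_i|\gtrsim\min\Big\{\lambda_i,\ \sqrt{\lambda_i/(nf_i)}\Big\}.$$

Let $K$ be the set of indices for which the second entry is smaller. Since $f_i\le1$, we have $\sum_K\sqrt{\lambda_i/f_i}\ge\sum_K\sqrt{\lambda_i}$. By Hölder's inequality,
$$\sum_Kg(\lambda_i)\le\Big(\sum_K\sqrt{\lambda_i/f_i}\Big)^{2/3}\Big(\sum_Kf_ih(\lambda_i)\Big)^{1/3}.$$
Together with (10), these show that the Bayes risk is at least a constant times each of the three terms in (1) for this $K$.

(2) Assume $\lambda$ is sorted in decreasing order. Suppose that independent labels $V_1,\dots,V_k$, each uniform on $q\ge2$ values, determine the rates on disjoint blocks of coordinates. Suppose also that different values of $V_i$ give blocks at $\ell_1$ distance at least $\lambda_i$. Decode $V_i$ by the candidate nearest to $\hat\lambda$. A decoding error then costs at least $\lambda_i/2$.

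By Fano's inequality, an error probability below $1/10$ requires $I(V_i;Y_1,\dots,Y_n)\ge0.4\ln q$. These informations sum to at most $nS\ln2$, so at most $2nS/\ln q$ labels can be decoded that well. The Bayes risk is therefore at least
$$\frac1{20}\sum_{2nS/\ln q<i\le k}\lambda_i.$$

We apply this twice. First take $k=N$, $q=2$ and $\nu_i\in\{0,\lambda_i\}$. This covers the indices $i>3nS$. Next take $k=3nS$ blocks of size $q=\lfloor N/k\rfloor\ge\sqrt N$, and place the rate $\lambda_i$ at one uniformly chosen position of block $i$, with all other rates zero. This covers $4nS/\ln N<i\le3nS$. Both priors are supported on $\Lambda(\lambda)$, and averaging the two bounds finishes the proof. $\blacksquare$

## V. Two estimation strategies

Throughout this section,
$$n\ge3,\qquad L\ge2,\qquad\|\lambda\|_1\le L,\qquad\ell=\ln(nNL),\qquad S\ge C_0\ell,\tag{11}$$
where $C_0$ is a large absolute constant. Both strategies estimate flows of rate zero exactly, so we disregard those flows.

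Let $Q=\lceil nL\rceil$. Time stamps are rounded up to multiples of $1/Q$, and counts used for estimation are truncated at $Q^2$. A *record*, consisting of a flow name, a stamp and a count, takes $O(\ell)$ bits. Fix an integer $b\ge1$ with $b\asymp S/\ell$ such that a table of $b$ records fits in $S/2$ bits.

Truncation is harmless. If $X_i\sim\mathrm{Poisson}(\lambda_i)$, then
$$\mathbb E(X_i-Q^2)^+\le\lambda_i\,\mathbb P(X_i\ge Q^2)\le\lambda_i^2/Q^2\le\min\{\lambda_i,\sqrt{\lambda_i/n}\}.\tag{12}$$

### A. The queue monitor

Let $n_1=\lfloor n/3\rfloor$. The monitor first learns the names and rough rates of some flows, and then shares its memory among them. Rough estimation followed by weighted refinement is used in [8]. The random order below, and its analysis by conditioning on the other flows, come from priority sampling [11].

**Algorithm 1.** Each phase lasts $n_1$ intervals.

1. *Discovery.* In each interval, record the name and first time stamp of every flow not yet known to the collector. Stop listening once $b$ records are held. Let $D$ be the set of discovered flows. For $i\in D$, the collector computes from the stamps the total listening time $\hat E_i$ up to the discovery of $i$, and sets $a_i=1/\hat E_i$.

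2. *One count each.* Count each flow of $D$ for one full interval, $b$ flows at a time.

3. *The queue.* For $i\in D$, define a weight and a code length by
$$w_i=g(a_i)/h(a_i),\qquad l_i(x)=\ln(1+a_i)+x\ln(1+1/a_i).$$
In each interval, order $D$ by increasing $U_i/w_i$, with fresh independent $U_i$ uniform on $[0,1]$. A flow is *kept* as long as the current counts of the flows strictly ahead of it have total code length at most $S/4$. Maintain the counts of the kept flows.

4. *Output.* For $i\in D$, let $\hat\lambda_i$ be the average of its count from Phase 2 and its counts from those Phase 3 intervals in which it was kept to the end. For $i\notin D$, let $\hat\lambda_i=0$.

**Theorem 4.** *Under (11), Algorithm 1 is an $S$-bit monitor, and*
$$R(\hat\lambda,\lambda)\lesssim\Psi(\lambda)+\sigma_{cnS/\ell}(\lambda).$$

*Proof.* (1) *Memory.* Only Phase 3 needs checking. The kept flows form a prefix of the queue, and this prefix can only shrink. Store its length, the truncated count of its last flow, and the exact counts of its other flows. These data can be updated at each arrival.

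Since $\sum_{x\ge0}e^{-l_i(x)}=1$, a given prefix has at most $e^{S/4}$ count vectors of total code length at most $S/4$. So there are at most $N(Q^2+1)e^{S/4}\le2^S$ states.

For the risk, put $m_1=bn_1\asymp nS/\ell$, so that $|D|\le m_1$. Fix a set $K$ of size $k\le m_1/4$, and write
$$s=\sum_{i\notin K}\lambda_i,\qquad G=\sum_{i\in K}g(\lambda_i).$$
It suffices to bound the risk by a constant times the bracket in (1) for this $K$. Indeed, we can then intersect a minimizer in (1) with the $\lfloor m_1/4\rfloor$ largest flows, which adds at most $\sigma_{m_1/4}(\lambda)$.

(2) *Discovery.* Concatenate the listening periods, and continue afterwards with independent traffic. Each period ends at a stopping time, so the result is a Poisson process with rate vector $\lambda$. Let $E_i$ be the first arrival time of flow $i$ in this process. Then $\zeta_i=\lambda_iE_i$ is standard exponential. If $T^*$ is the total listening time, then $D=\{i:E_i\le T^*\}$.

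The rounding errors add up to at most $n/Q\le1/L$. Hence, for $i\in D$,
$$1/n\le a_i\le1/E_i,\qquad z_i:=\lambda_i/a_i\in[\zeta_i,\zeta_i+1].\tag{13}$$

Let $T_j$ be the $j$th arrival time of the merged flows outside $K$. They have total rate $s$ and are independent of the flows in $K$. (If $s=0$, put $T_j=\infty$.)

If $T^*<n_1/2$, then more than half of the tables were filled, so $|D\setminus K|\ge m_1/2-k\ge k$. Thus in all cases $T^*\ge\min\{n_1/2,T_k\}$. For $i\in K$, this gives
$$\lambda_i\,\mathbb P(i\notin D)\le\lambda_ie^{-\lambda_in_1/2}+\lambda_i\Big(\frac{s}{s+\lambda_i}\Big)^k\le\sqrt{\lambda_i/n_1}+\frac sk.$$
Therefore
$$\mathbb E\sum_{i\in K\setminus D}\lambda_i\lesssim s+\sum_K\sqrt{\lambda_i/n}.\tag{14}$$

(3) *The queue.* Condition on Phase 1. The expected code length of flow $j\in D$ at the end of an interval is
$$c_j=l_j(\lambda_j)\le h(a_j)\max\{1,z_j\}.$$
Let $B=\sum_{j\in D}c_jw_j$. Given any value of $U_i$ with $U_i/w_i\le S/(8B)$, the expected total code length ahead of $i$ is at most $S/8$. By Markov's inequality, flow $i$ is kept to the end with probability
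$$p_i\ge\tfrac12\min\{1,\ Sw_i/(8B)\}.$$

These events are independent across intervals and independent of the counts of flow $i$. So, before truncation, $\hat\lambda_i$ is an average of $1+\mathrm{Binomial}(n_1,p_i)$ independent Poisson variables. By (F3) and (12), its expected error is
$$\lesssim\min\Big\{\lambda_i,\ \sqrt{\lambda_i/(np_i)}\Big\}.$$
Combining this with (14), we get
$$R(\hat\lambda,\lambda)\lesssim s+\sum_K\sqrt{\lambda_i/n}+\frac{\mathbb E[A\sqrt B]}{\sqrt{nS}},\qquad A=\sum_{i\in K\cap D}\sqrt{\lambda_i/w_i}.\tag{15}$$

(4) *The effect of the rough rates.* Note that $1/w_i=g(a_i)^2/a_i$. Put $\rho_i=\max\{1+\zeta_i,1/\zeta_i\}$, so that $\mathbb E\rho_i^{2/3}\le C$. By (4) and (13),
$$\sqrt{\lambda_i/w_i}=g(a_i)\sqrt{z_i}\le g(\lambda_i)\rho_i^{1/6},\qquad c_iw_i\le g(a_i)\max\{1,z_i\}\le g(\lambda_i)\rho_i^{2/3}.$$
By Minkowski's inequality, $(\mathbb EA^2)^{1/2}\lesssim G$. The flows in $K$ contribute $O(G)$ to $\mathbb EB$.

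For $i\in D\setminus K$, use instead (5) and $a_i\ge1/n$ to get
$$c_iw_i\lesssim\ell^{1/3}\left(a_i^{2/3}+(\lambda_i\sqrt{z_i})^{2/3}\right).$$
The $j$th such flow to be discovered has $a_i\le1/T_j$, and
$$\mathbb ET_j^{-2/3}=s^{2/3}\,\Gamma(j-\tfrac23)/\Gamma(j)\lesssim(s/j)^{2/3}.$$
So the terms $a_i^{2/3}$ have expected sum $O(m_1^{1/3}s^{2/3})$. By the inequalities of Hölder and Jensen, the terms $(\lambda_i\sqrt{z_i})^{2/3}$ have expected sum at most
$$m_1^{1/3}\Big(\sum_{i\notin K}\lambda_i\,\mathbb E\sqrt{1+\zeta_i}\Big)^{2/3}\lesssim m_1^{1/3}s^{2/3}.$$
Since $m_1\ell\lesssim nS$, we conclude that $\mathbb EB\lesssim G+s^{2/3}(nS)^{1/3}$.

Finally, put $P=G^{3/2}/\sqrt{nS}$. By the Cauchy–Schwarz inequality, the last term of (15) is
$$\lesssim P+P^{2/3}s^{1/3}\lesssim P+s.\qquad\blacksquare$$

Under (2) we have $\ell\asymp\ln N$. Since $\Psi$ and $\sigma_k$ are symmetric and monotone, Theorems 3 and 4 prove (3).

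### B. The stand-alone monitor

Algorithm 1 consults a list supplied by the collector. The next monitor needs only a clock and a short random seed. It uses first arrival times to favor large flows in proportion to the cube root of their rates. Sampling by concave functions of frequency was studied by Cohen and Geri [12].

**Algorithm 2.** Fix a prime $q\ge8NL$ with $q\lesssim NL$. In each interval, do the following.

1. Draw and store a random affine hash function modulo $q$. It assigns pairwise independent values $U_i$, uniform on $\{1/q,2/q,\dots,1\}$.

2. Let $\hat t_i$ be the smaller of $1/2$ and the stamp of the first packet of flow $i$, with $\hat t_i=1/2$ for a silent flow. The *key* of flow $i$ is $\pi_i=U_i\hat t_i^{1/3}$. Ties are broken by name.

3. Among the flows seen so far, hold records for the $b$ with the smallest keys. Count only packets that arrive after time $1/2$.

A packet from a flow outside the table is treated as a first packet. If that flow was previously rejected or evicted, the key so computed is at least its true key, so it is rejected again. Hence the table is maintained correctly. The table and the seed fit in $S$ bits.

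Call flow $i$ *observed* in an interval if fewer than $b$ other nonsilent flows precede it in key order. The collector can recognize this event. A flow in the final table is observed. A flow outside it is observed exactly when fewer than $b$ table entries precede the key $U_i2^{-1/3}$, and then its count is zero.

Let $\hat\lambda_i$ be twice the average count over the intervals in which $i$ is observed, or zero if there are none.

**Theorem 5.** *Assume (11), and let $\tilde G=\sum_i\min\{\lambda_i^{1/2},\lambda_i^{1/3}\}$. If $n\ge C\ell(1+\tilde G/b)$ for a sufficiently large $C$, then Algorithm 2 satisfies*
$$R(\hat\lambda,\lambda)\lesssim\sum_i\sqrt{\frac{\lambda_i}{n}}+\tilde G^{3/2}\sqrt{\frac{\ell}{nS}}.$$

*Proof.* Let $t_j$ be the first arrival time of flow $j$. If $t_j\le1$, then $\hat t_j\ge t_j/2$. Condition on $U_i$ and the arrivals of flow $i$. A flow $j\ne i$ is nonsilent with key at most $y$ with probability at most
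$$y\,\mathbb E\big[1_{\{t_j\le1\}}(t_j/2)^{-1/3}\big]\le2y\min\{\lambda_j,\lambda_j^{1/3}\}.$$
For $y=b/(4\tilde G)$, these probabilities sum to at most $b/2$. By Markov's inequality, flow $i$ is observed with probability $p_i\ge\frac12\mathbb P(\pi_i\le y)$.

With probability at least $1/2$, we have $\hat t_i\le2/\max\{1,\lambda_i\}$. Moreover, $\mathbb P(U_i\le x)\ge\frac12\min\{1,x\}$ for $x\ge1/q$, and $y\ge2/q$ because $\tilde G\le NL$. Therefore
$$p_i\gtrsim\min\big\{1,\ b\max\{1,\lambda_i\}^{1/3}/\tilde G\big\}.\tag{16}$$

Being observed does not depend on the packets of flow $i$ after time $1/2$. By (F3) and (12),
$$\mathbb E|\hat\lambda_i-\lambda_i|\lesssim\sqrt{\lambda_i/(np_i)}+\lambda_ie^{-np_i}.$$
The assumption on $n$ gives $np_i\ge\ln L$. So the last term is at most $\sqrt{\lambda_i}\,e^{-np_i/2}\le\sqrt{\lambda_i/(np_i)}$. By (16),
$$\sqrt{\lambda_i/p_i}\lesssim\sqrt{\lambda_i}+\sqrt{\tilde G/b}\,\min\{\lambda_i^{1/2},\lambda_i^{1/3}\}.$$
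Summing over $i$ and using $b\asymp S/\ell$ proves the theorem. $\blacksquare$

## VI. The heavy-tail case

We now evaluate (3) on the class $\Sigma_{\alpha,L}$.

**Theorem 6.** *Assume (2), fix $\alpha\ge1$, and let $m=nS/\ln N$. With constants depending only on $\alpha$,*
$$R^*(\Sigma_{\alpha,L})\asymp r_\alpha+\frac{\Delta_\alpha}{\sqrt{nS}}+Lm^{-\alpha}.$$
*Here $r_1=\sqrt{L/n}\,\ln(nL)$, $r_\alpha=\sqrt{L/n}$ for $\alpha>1$, and*
$$\Delta_\alpha=\begin{cases}L^{3/(2\alpha+2)},&1\le\alpha<2,\\ \sqrt{L\ln L}\,\big(\ln\min\{L,m\}\big)^{3/2},&\alpha=2,\\ 0,&\alpha>2.\end{cases}$$

*Proof.* Let $\lambda_i^\circ=Li^{-\alpha-1}$. Then
$$\Lambda(\lambda^\circ/2)\subseteq\Sigma_{\alpha,L}\subseteq\Lambda(C_\alpha\lambda^\circ),$$
where the second inclusion follows from $\lambda_{(i)}\le(2/i)\,\sigma_{\lfloor i/2\rfloor}(\lambda)$. Theorems 3 and 4 therefore give
$$R^*(\Sigma_{\alpha,L})\asymp\Psi(\lambda^\circ)+Lm^{-\alpha}.$$

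Let $\Psi_1$ be the minimum in (1) for $\lambda^\circ$ with the third term deleted. Let $\Psi_2$ be the minimum with the second term deleted. Intersecting the two minimizers shows that
$$\max\{\Psi_1,\Psi_2\}\le\Psi(\lambda^\circ)\le\Psi_1+\Psi_2.$$
Direct summation gives $\Psi_1=\sum_i\min\{\lambda_i^\circ,\sqrt{\lambda_i^\circ/n}\}\asymp r_\alpha$. For $\alpha=1$, this uses $N\ge\sqrt{nL}$.

To evaluate $\Psi_2$, let $k_0=L^{1/(\alpha+1)}$, so that $\lambda_i^\circ=(k_0/i)^{\alpha+1}$. By (5) and $2(\alpha+1)/3>1$,
$$\sum_{i>k_0}g(\lambda_i^\circ)\lesssim k_0,\qquad g(\lambda_i^\circ)\asymp(k_0/i)^{(\alpha+1)/3}\ln^{1/3}(ek_0/i)\quad\text{for }i\le k_0.$$

(1) Let $\alpha<2$. Then $\sum_ig(\lambda_i^\circ)\lesssim k_0$, so $\Psi_2\lesssim k_0^{3/2}/\sqrt{nS}=\Delta_\alpha/\sqrt{nS}$.

Any set $K$ either omits or contains at least half of the first $\lfloor k_0\rfloor$ flows, each of which has rate at least $1$. Hence $\Psi_2\gtrsim\min\{k_0,k_0^{3/2}/\sqrt{nS}\}$. This matches the upper bound when $k_0\le nS$. When $k_0>nS$, the term is absorbed, since
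$$k_0^{3/2}/\sqrt{nS}\le k_0\big(k_0/(nS)\big)^\alpha\le Lm^{-\alpha}.$$

(2) Let $\alpha>2$. Then $\sum_ig(\lambda_i^\circ)\lesssim(L\ln L)^{1/3}$. Since $S\gtrsim\ln L$, we get $\Psi_2\lesssim r_\alpha$.

(3) Let $\alpha=2$, and put $k_1=\min\{k_0,m\}$. Then $\ln(ek_1)\asymp\ln\min\{L,m\}$. Choose $K$ to be the first $\lfloor m\rfloor$ flows if $m\le k_0$, and all flows otherwise. In either case $\sum_Kg(\lambda_i^\circ)\lesssim(L\ln L)^{1/3}\ln(ek_1)$, so
$$\Psi_2\lesssim Lm^{-2}+\Delta_2/\sqrt{nS}.$$

Conversely, every flow $i\le k_1^{1/3}$ has rate at least $L^{2/3}\gtrsim\Delta_2$. If $K$ omits one of these flows, the lower bound follows. If $K$ contains them all, then
$$\sum_Kg(\lambda_i^\circ)\gtrsim(L\ln L)^{1/3}\sum_{i\le k_1^{1/3}}\frac1i\gtrsim(L\ln L)^{1/3}\ln(ek_1).$$
Thus $\Psi_2\gtrsim\Delta_2/\sqrt{nS}$. $\blacksquare$

For $\alpha>1$, a dedicated counter for every flow gives risk of order $\sqrt{L/n}$. Suppose that (2) holds and $n\ge L$, so that $Lm^{-\alpha}\lesssim\sqrt{L/n}$. Theorem 6 then shows how much memory is needed to match dedicated counters within a constant factor:

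| Tail exponent | Memory in bits |
|---|---|
| $1<\alpha<2$ | $S\gtrsim L^{(2-\alpha)/(1+\alpha)}$ is necessary and sufficient |
| $\alpha=2$ | $S\gtrsim\ln^4L$ is necessary and sufficient |
| $\alpha>2$ | the standing condition $S\ge C_1\ln N$ suffices |

For $1<\alpha<2$, this is polynomially smaller than $L^{1/(1+\alpha)}$, the order of the number of flows active in one interval under $\lambda^\circ$. By comparison, the expander bound of [3] reaches the same accuracy only when $k\gtrsim(nL)^{1/(2\alpha)}$, which grows polynomially with the number of readings.

These exponents do not depend on feedback or on uncharged lists. On $\Sigma_{\alpha,L}$, the quantity $\tilde G$ is $O(L^{1/(\alpha+1)})$ for $1<\alpha<2$, $O(L^{1/3}\ln L)$ for $\alpha=2$, and $O(L^{1/3})$ for $\alpha>2$. So if (2) holds, $\alpha>1$ and $n\ge C_\alpha L\ln N$, Theorem 5 shows that the worst-case risk of Algorithm 2 is $O\big(\sqrt{\ln N}\,R^*(\Sigma_{\alpha,L})\big)$.

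## VII. Conclusions

In a Poisson stream, information about a flow has a memory price proportional to the entropy of its packet count, whether the flow is a whale or a minnow. Under (2), spending the memory according to these prices gives the optimal $\ell_1$ risk for every rate profile, in the sense of (3). It also gives the minimax risk of the heavy-tail class up to constants.

We have not determined the optimal risk, profile by profile, when the update rule must also fit in $S$ bits. For that model, we have near-matching bounds only on the heavy-tail class with $\alpha>1$ and sufficiently many readings. We have also placed no limit on the computation per packet, and have assumed constant rates. Theorem 2 concerns a single interval, so it remains available when the rates change from one interval to the next.
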